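\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{counterexample}{Counterexample}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Ordering the largest claims of two heterogeneous portfolios: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
The main theorem of Das and Kayal (2021) compares the largest claims of two portfolios whose parameter matrices are related by chain majorization. The claims are independent and exponentiated location-scale, with decreasing baseline hazard rate and a common shape parameter at most one, and the majorizing matrix has similarly ordered rows. We prove the scale part of the theorem in full, for any number of risks and any doubly stochastic matrix, by one chain of three elementary inequalities. The location part is false as stated. The same chain proves it when the transformation of the claim probabilities is concave instead of convex and the comparison starts at the largest location parameter. Both corrections are necessary. We also give short proofs of similarly corrected, upper-tail versions of the companion theorems on reversed hazard rates and vector majorization.

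\section{Introduction}

The exponentiated location-scale (ELS) model attaches three positive parameters to a baseline distribution function $F$. A random variable follows this model if its distribution function is $F^{\alpha}(\frac{x-\lambda}{\theta})$, where $\alpha$ governs the shape, $\lambda$ the location and $\theta$ the scale.

Consider $n$ policies. The $i$th one produces a claim with probability $p_i$. The indicator of this event is $J_i$, and the size of the claim is an ELS variable $X_i$. The largest claim is $U_{n:n}=\max_i J_iX_i$. A second portfolio, with probabilities $q_i$, indicators $J_i^*$ and sizes $Y_i$, has largest claim $V_{n:n}=\max_i J_i^*Y_i$. The question is whether $V_{n:n}$ is stochastically smaller than $U_{n:n}$ when the parameters of the second portfolio are averages of those of the first. The probabilities are averaged after a monotone transformation $\psi$.

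\cite{BPB} studied this question for the scale model. \cite{BZZ} treated survival functions that are decreasing and convex in a parameter, with $\psi$ decreasing and convex. They used row weak majorization between two matrices that both have similarly ordered rows; their result is restated in \citet[Theorem 3.4]{Das}. \cite{NTDa} considered the transmuted-G model with $\psi$ increasing and concave, and \cite{NTDb} allowed dependent claims. \cite{DK} took up the ELS model. By their main theorem we mean their Theorem 3.1, together with its versions for $n$ risks (their Theorems 3.2 and 3.3 and Corollary 3.1). Its part (i) varies the locations and its part (ii) varies the scales. The closest earlier result is that of \cite{BZZ}, which contains part (ii) whenever the second matrix also has similarly ordered rows.

The proof of \cite{DK} uses a differential criterion for chain majorization of $2\times2$ matrices, a sign analysis based on a monotonicity lemma of \cite{BHM}, a lemma passing from two columns to $n$, and an induction over $T$-transforms. The other existing method changes one row at a time and tests Schur-convexity through partial derivatives; see \cite{NTDb} and \cite{Das}. Our proof needs none of these steps. Let $a_i=P(X_i>t)$ and $b_j=P(Y_j>t)$, and let $[d_{ij}]$ be the averaging matrix. The inequalities of Jensen, of Chebyshev, and of the arithmetic and geometric means give, in turn,
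\[
1-q_jb_j\ \ge\ 1-\sum_i d_{ij}p_i\sum_i d_{ij}a_i\ \ge\ \sum_i d_{ij}(1-p_ia_i)\ \ge\ \prod_i(1-p_ia_i)^{d_{ij}},
\]
and it remains to multiply over $j$. This proves part (ii) in full. Part (i) cannot be proved as stated, because it is false. We prove it for increasing concave $\psi$, the condition of \cite{NTDa}, and for $t\ge\max_i\lambda_i$, and we show that neither restriction can be removed.

The tools are classical. Applying Jensen's inequality to each column of a doubly stochastic matrix is the standard argument of Schur and of \cite{HLP}. That majorization behaves well under products of similarly ordered vectors is also known; see \cite{FL} and \cite{MOA}. Our contribution is the direct argument above and the corrections.

Section 2 collects definitions and two lemmas. Section 3 contains the main proof, the counterexamples and the reversed hazard rate comparison. Section 4 treats vector majorization, Section 5 gives an application, and Section 6 concludes. The main proof uses only Lemma \ref{cheb}.

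In what follows, $F$ is absolutely continuous with $F(0)=0$, density $f$ and hazard rate $r=f/(1-F)$. Monotonicity is non-strict unless stated otherwise. Products and functions of vectors are taken entry by entry.

\section{Preliminaries}

We refer to \cite{SS} for stochastic orders and to \cite{MOA} for majorization.

\begin{definition}
Let $U$ and $V$ have distribution functions $F_U$ and $F_V$. We write
\begin{enumerate}
\item[(a)] $U\ge_{st}V$ if $F_U(t)\le F_V(t)$ for all real $t$;
\item[(b)] $U\ge_{rh}V$ if $F_U/F_V$ is increasing.
\end{enumerate}
\end{definition}

The ordered entries of a vector $\bm u$ are denoted by $u_{1:n}\le\cdots\le u_{n:n}$.

\begin{definition}
For $\bm u,\bm v\in\mathbb R^n$, we write
\begin{enumerate}
\item[(a)] $\bm u\succeq_w\bm v$ if $\sum_{i\ge k}u_{i:n}\ge\sum_{i\ge k}v_{i:n}$ for all $k$;
\item[(b)] $\bm u\succeq^w\bm v$ if $\sum_{i\le k}u_{i:n}\le\sum_{i\le k}v_{i:n}$ for all $k$;
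\item[(c)] $\bm u\succeq^p\bm v$ if the entries are positive and $\ln\bm u\succeq^w\ln\bm v$.
\end{enumerate}
\end{definition}

Put $\bm 1_n=(1,\ldots,1)$, and let $\mathcal E_+$ ($\mathcal D_+$) be the set of positive vectors with increasing (decreasing) entries. The matrix with rows $\bm u$ and $\bm v$ is written $(\bm u,\bm v;n)$. It belongs to $M_n$, and its rows are called \emph{similarly ordered}, if $(u_i-u_k)(v_i-v_k)\ge0$ for all $i,k$. It belongs to $Q_n$ if all these products are nonpositive.

\begin{definition}
A square matrix is doubly stochastic if its entries are nonnegative and every row and column sums to one. A $T$-transform is a matrix $T_w=wI_n+(1-w)\pi$, where $0\le w\le1$ and $\pi$ exchanges two coordinates. A matrix $A$ chain majorizes $B$, written $A\gg B$, if $B=AD$ for a finite product $D$ of $T$-transforms.
\end{definition}

Every product of $T$-transforms is doubly stochastic, so results for doubly stochastic matrices cover chain majorization. The first lemma is Chebyshev's sum inequality.

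\begin{lemma}\label{cheb}
Let $d_1,\ldots,d_n\ge0$ have sum one. If $\bm u$ and $\bm v$ are similarly ordered, then $\sum_i d_iu_i\sum_i d_iv_i\le\sum_i d_iu_iv_i$.
\end{lemma}
\begin{proof}
The right side minus the left side is $\sum_{i<k}d_id_k(u_i-u_k)(v_i-v_k)$.
\end{proof}

The case $n=2$ shows that a product of nonnegative, decreasing, convex functions is convex. The second lemma is a weighted form of the Tomi\'c--Weyl inequality, with its usual proof. It is needed only in Section 4.

\begin{lemma}\label{abel}
Let $\bm u\succeq_w\bm v$, both with increasing entries, and let $0\le w_1\le\cdots\le w_n$. If $\varphi$ is increasing and convex on an open interval containing the entries of $\bm u$ and $\bm v$, then $\sum_i w_i\varphi(v_i)\le\sum_i w_i\varphi(u_i)$.
\end{lemma}
\begin{proof}
Put $e_0=0$ and $e_i=w_i\varphi'_+(v_i)$, where $\varphi'_+$ is the right derivative. The $e_i$ increase, so
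\[
\sum_i w_i[\varphi(u_i)-\varphi(v_i)]\ge\sum_i e_i(u_i-v_i)=\sum_k(e_k-e_{k-1})\sum_{i\ge k}(u_i-v_i)\ge0.\qedhere
\]
\end{proof}

\section{Matrix chain majorization}

The following assumptions are in force from now on.
\begin{itemize}
\item[(A1)] In each portfolio the claim sizes are independent, with $X_i\sim F^\alpha(\frac{x-\lambda_i}{\theta_i})$, $Y_i\sim F^\alpha(\frac{x-\mu_i}{\delta_i})$ and $0<\alpha\le1$.
\item[(A2)] In each portfolio the indicators are independent of one another and of the claim sizes, and $p_i,q_i\in(0,1)$.
\end{itemize}
Let $S=1-F^\alpha$. For a fixed $t$, put
\[
x_i=\frac{t-\lambda_i}{\theta_i},\qquad y_i=\frac{t-\mu_i}{\delta_i},\qquad a_i=S(x_i),\qquad b_i=S(y_i).
\]
The distribution functions of $U_{n:n}$ and $V_{n:n}$ vanish for $t<0$. For $t\ge0$ they are
\begin{equation}\label{cdf}
F_{n:n}(t)=\prod_{i=1}^n(1-p_ia_i),\qquad G_{n:n}(t)=\prod_{j=1}^n(1-q_jb_j).
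\end{equation}
We use the conditions below on $r$ and on $\psi:(0,1)\to(0,\infty)$. The labels are those of \cite{DK}, except for (C9$^*$).
\begin{itemize}
\item[(C1)] $r(x)$ decreases.
\item[(C2)] $xr(x)$ decreases.
\item[(C5)] $xr(x)$ is a convex function.
\item[(C8)] $r(x)$ is a convex function.
\item[(C9)] $\psi$ is strictly increasing and convex.
\item[(C9$^*$)] $\psi$ is strictly increasing and concave.
\item[(C10)] $\psi$ is strictly decreasing and convex.
\end{itemize}
Strict monotonicity is implicit in \cite{DK}, who work with $\psi^{-1}$. We do not need their assumption that $\psi$ is differentiable.

\begin{theorem}\label{main}
Let (C1) hold on $(0,\infty)$, and let $D=[d_{ij}]$ be an $n\times n$ doubly stochastic matrix.
\begin{itemize}
\item[(i)] Assume (C9$^*$), $\bm\theta=\bm\delta=\theta\bm1_n$ and $(\psi(\bm p),\bm\lambda;n)\in M_n$. If $(\psi(\bm q),\bm\mu;n)=(\psi(\bm p),\bm\lambda;n)D$, then $F_{n:n}(t)\le G_{n:n}(t)$ for all $t\ge\lambda_{n:n}$.
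\item[(ii)] Assume (C10), $\bm\lambda=\bm\mu=\lambda\bm1_n$ and $(\psi(\bm p),1/\bm\theta;n)\in M_n$. If $(\psi(\bm q),1/\bm\delta;n)=(\psi(\bm p),1/\bm\theta;n)D$, then $U_{n:n}\ge_{st}V_{n:n}$.
\end{itemize}
\end{theorem}

\begin{proof}
The density $f=r(1-F)$ decreases. Hence $F$, and with it $F^\alpha$, is concave on $[0,\infty)$, so $S$ is convex there. Fix $t\ge\lambda_{n:n}$, so that every $x_i\ge0$. This loses nothing in (ii), where both distribution functions are constant on $[0,\lambda]$.

Write $E_j\bm u=\sum_i d_{ij}u_i$, a weighted mean of the $u_i$. In both parts, $y_j=E_j\bm x$ and $\psi(q_j)=E_j\psi(\bm p)$. Moreover $\psi^{-1}$ is convex under either (C9$^*$) or (C10). Jensen's inequality for $S$ and for $\psi^{-1}$ gives
\[
b_j\le E_j\bm a,\qquad q_j\le E_j\bm p.
\]
In both parts, the $M_n$ condition shows that $p_i<p_k$ implies $x_i\ge x_k$, and hence $a_i\le a_k$. Thus $\bm p$ and $\bm a$ are similarly ordered. By Lemma \ref{cheb} and the weighted arithmetic-geometric mean inequality,
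\begin{equation}\label{chain}
1-q_jb_j\ \ge\ 1-(E_j\bm p)(E_j\bm a)\ \ge\ E_j(\bm1_n-\bm p\bm a)\ \ge\ \prod_{i=1}^n(1-p_ia_i)^{d_{ij}}.
\end{equation}
Multiply over $j$. Since $\sum_j d_{ij}=1$, we obtain $G_{n:n}(t)\ge F_{n:n}(t)$.
\end{proof}

\begin{remark}\label{scope}
Taking $D$ to be a product of $T$-transforms gives part (ii) of Theorems 3.1--3.3 and of Corollary 3.1 in \cite{DK}. The induction in their Theorem 3.3 needs every intermediate matrix to lie in $M_n$, which its hypotheses do not ensure. For instance, averaging the first and third columns of $\left(\begin{smallmatrix}1&2&5\\1&4&5\end{smallmatrix}\right)\in M_3$ gives $\left(\begin{smallmatrix}3&2&3\\3&4&3\end{smallmatrix}\right)\notin M_3$. The proof above involves no intermediate matrices. It also uses (C1) only through the concavity of $F^\alpha$.
\end{remark}

\cite{DK} state part (i) with (C9) in place of (C9$^*$), and with the conclusion $U_{n:n}\ge_{st}V_{n:n}$. That statement fails for two separate reasons. The first concerns $\psi$.

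\begin{counterexample}\label{ce1}
Let $n=2$, $F(x)=1-e^{-x}$ and $\alpha=1$, and let all locations and scales equal $1$. Take $\psi(p)=p^2$, $\bm p=(0.1,0.7)$ and $\bm q=(0.5,0.5)$. Then (C1) and (C9) hold, $(\psi(\bm p),\bm\lambda;2)\in M_2$, and $(\psi(\bm q),\bm\mu;2)=(\psi(\bm p),\bm\lambda;2)T_{1/2}$. With $s=S(t-1)\in(0,1]$,
\[
F_{2:2}(t)-G_{2:2}(t)=(1-0.1s)(1-0.7s)-(1-0.5s)^2=\frac{s(10-9s)}{50}>0.
\]
So the asserted inequality is reversed at every $t\ge0$.
\end{counterexample}

\begin{remark}
Concavity is exactly the right condition. Let $\psi$ be continuous and strictly increasing, and suppose that the conclusion of Theorem \ref{main}(i) holds for some baseline, with $n=2$, $D=T_{1/2}$, equal locations and every $\bm p$. Put $q=\psi^{-1}\big(\frac{\psi(p_1)+\psi(p_2)}2\big)$. By \eqref{cdf},
\[
(2q-p_1-p_2)s+(p_1p_2-q^2)s^2\le0\qquad\text{for all }s\in(0,1).
\]
Dividing by $s$ and letting $s\to0$ gives $q\le(p_1+p_2)/2$. Thus $\psi$ is midpoint concave, hence concave. Among the functions satisfying (C9), only the affine ones remain, and Theorem \ref{main}(i) covers them.
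\end{remark}

The second reason concerns $t<\lambda_{n:n}$, a range that the formulas of \cite{DK} leave out.

\begin{counterexample}\label{ce2}
Let $F(x)=1-e^{-x}$, $\alpha=1$ and $\psi(p)=p$, so that both (C9) and (C9$^*$) hold. Take $\bm p=\bm q=(0.5,0.5)$, $\bm\lambda=(1,3)$, $\bm\mu=(2,2)$, $D=T_{1/2}$ and a common scale $\theta$. For $2\le t<3$,
\[
4[F_{2:2}(t)-G_{2:2}(t)]=2-e^{-(t-1)/\theta}-\big(2-e^{-(t-2)/\theta}\big)^2.
\]
At $t=2$ this is $1-e^{-1/\theta}>0$. For any fixed $t\in[2,3)$ it is $(3-t)/\theta+O(\theta^{-2})$, which is positive for large $\theta$. The inequality can therefore fail arbitrarily close to $\lambda_{2:2}=3$.
\end{counterexample}

We turn to reversed hazard rates. Condition (C2) cannot hold on all of $(0,\infty)$, since $r$ would then fail to be integrable at $0$. In Theorems \ref{rh} and \ref{vec}, the conditions on $r$ are therefore imposed on an interval $(c,\infty)$ with $c\ge0$, and we put
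\[
t_0=\max_i(\lambda_i+c\theta_i).
\]
For example, the Pareto baseline $F(x)=1-1/x$, $x\ge1$, satisfies (C2) and (C5) with $c=1$. The calculation in Counterexample \ref{ce1} is valid for this baseline as well as for the exponential one. In both cases $F_{2:2}/G_{2:2}$ exceeds $1$ and tends to $1$, so it increases on no interval $(t,\infty)$. Hence (C9) must again be replaced. The next result is the corrected form of parts (ii) and (iii) of Theorems 3.4--3.6 in \cite{DK}.

\begin{theorem}\label{rh}
Let $\alpha=1$, let (C9$^*$) hold, and let $D$ be doubly stochastic. Then $F_{n:n}/G_{n:n}$ increases on $(t_0,\infty)$ in each of the following cases:
\begin{itemize}
\item[(i)] (C1) and (C8) hold on $(c,\infty)$, $\bm\theta=\bm\delta=\theta\bm1_n$, $(\psi(\bm p),\bm\lambda;n)\in M_n$ and $(\psi(\bm q),\bm\mu;n)=(\psi(\bm p),\bm\lambda;n)D$;
\item[(ii)] (C2) and (C5) hold on $(c,\infty)$, $\bm\lambda=\bm\mu=\lambda\bm1_n$, $(\psi(\bm p),1/\bm\theta;n)\in Q_n$ and $(\psi(\bm q),1/\bm\delta;n)=(\psi(\bm p),1/\bm\theta;n)D$.
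\end{itemize}
\end{theorem}

\begin{proof}
Fix $t>t_0$, so that all $x_i$ and all $y_j=E_j\bm x$ exceed $c$. In both cases $r$ decreases on $(c,\infty)$, so $S$ is convex there, and $p_i<p_k$ implies $x_i\ge x_k$. As in \eqref{chain}, $q_jb_j\le E_j(\bm p\bm a)$. With the increasing convex function $K(u)=u/(1-u)$ on $[0,1)$,
\begin{equation}\label{rate}
(\ln F_{n:n})'(t)=\sum_i\frac{r(x_i)}{\theta_i}K(p_ia_i),\qquad
(\ln G_{n:n})'(t)=\sum_j\frac{r(y_j)}{\delta_j}K(q_jb_j).
\end{equation}
The coefficients here are $H(x_i)$ and $H(y_j)$, where $H(x)=r(x)/\theta$ in (i) and $H(x)=xr(x)/(t-\lambda)$ in (ii). The function $H$ is nonnegative, decreasing and convex. If $H(x_i)<H(x_k)$, then $x_i>x_k$, so $p_ia_i\le p_ka_k$. Jensen's inequality and Lemma \ref{cheb} now give
\[
H(y_j)K(q_jb_j)\le E_jH(\bm x)\cdot E_jK(\bm p\bm a)\le E_j[H(\bm x)K(\bm p\bm a)].
\]
Summing over $j$ yields $(\ln G_{n:n})'(t)\le(\ln F_{n:n})'(t)$.
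\end{proof}

\section{Vector majorization}

Theorems 4.5(i) and 4.11(i) of \cite{DK} let the probabilities, locations and scales vary together. They assume (C9), so Counterexample \ref{ce1} with the Pareto baseline applies to them when the conditions on $r$ are read on the support of $F$. We prove the following corrected form by comparing power series term by term.

\begin{theorem}\label{vec}
Let (C9$^*$) hold, and let (C2) hold on $(c,\infty)$. Suppose that $\bm p,\bm q,\bm\lambda,\bm\mu,\bm\theta,\bm\delta$ all lie in $\mathcal E_+$ or all lie in $\mathcal D_+$, and that $\psi(\bm p)\succeq_w\psi(\bm q)$ and $\bm\lambda\succeq_w\bm\mu$.
\begin{itemize}
\item[(i)] If $1/\bm\theta\succeq^p1/\bm\delta$, then $F_{n:n}\le G_{n:n}$ on $(t_0,\infty)$.
\item[(ii)] If $\alpha=1$, (C5) holds on $(c,\infty)$ and $1/\bm\theta\succeq^w1/\bm\delta$, then $F_{n:n}/G_{n:n}$ increases on $(t_0,\infty)$.
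\end{itemize}
\end{theorem}

\begin{proof}
Reversing the indices if necessary, we work in $\mathcal E_+$. Fix $t>t_0$ and an integer $k\ge1$. In both parts $\mu_n\le\lambda_n$ and $\delta_n\le\theta_n$. Hence $x_i$ and $y_i$ decrease in $i$ and exceed $c$.

(i) The function $-xS'(x)=\alpha F^{\alpha-1}(x)\cdot xr(x)\cdot[1-F(x)]$ decreases on $(c,\infty)$. Therefore $S(e^{-z})$ and its $k$th power are increasing and convex in $z$ where $e^{-z}>c$. We have $\ln\bm\theta\succeq_w\ln\bm\delta$ by assumption, and $-\ln(t-\bm\lambda)\succeq_w-\ln(t-\bm\mu)$ by Lemma \ref{abel} with weights $0$ and $1$. These four vectors are increasing, so adding gives $-\ln\bm x\succeq_w-\ln\bm y$. Apply Lemma \ref{abel} first with $\varphi(z)=S(e^{-z})^k$ and then with $\varphi=(\psi^{-1})^k$:
\[
\sum_i q_i^kb_i^k\le\sum_i q_i^ka_i^k\le\sum_i p_i^ka_i^k.
\]
Dividing by $k$ and summing over $k$ gives $-\ln G_{n:n}(t)\le-\ln F_{n:n}(t)$.

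(ii) The function $\rho(x)=xr(x)S(x)^k$ is nonnegative, decreasing and convex on $(c,\infty)$, being a product of such functions. Let $A_i-B_ix$ be its right tangent at $y_i$. Then $A_i,B_i\ge0$, and $B_i$ increases in $i$. So does $A_i$, because comparing two tangents at $y_{i+1}$ gives $A_{i+1}-A_i\ge(B_{i+1}-B_i)y_{i+1}$. Consequently
\begin{align*}
\sum_i\frac{q_i^k\rho(y_i)}{t-\mu_i}
&=\sum_i q_i^k\Big(\frac{A_i}{t-\mu_i}-\frac{B_i}{\delta_i}\Big)
\le\sum_i q_i^k\Big(\frac{A_i}{t-\lambda_i}-\frac{B_i}{\theta_i}\Big)\\
&\le\sum_i\frac{q_i^k\rho(x_i)}{t-\lambda_i}
\le\sum_i\frac{p_i^k\rho(x_i)}{t-\lambda_i}.
\end{align*}
The first inequality is Lemma \ref{abel}, applied to $\bm\lambda\succeq_w\bm\mu$ with $\varphi(z)=1/(t-z)$ and to $-1/\bm\theta\succeq_w-1/\bm\delta$ with $\varphi(z)=z$. The second holds because $\rho$ lies above its tangents. The third is Lemma \ref{abel} with $\varphi=(\psi^{-1})^k$. Now sum over $k$. By \eqref{rate} and $K(u)=\sum_{k\ge1}u^k$, we obtain $(\ln G_{n:n})'(t)\le(\ln F_{n:n})'(t)$.
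\end{proof}

\begin{remark}
The remaining parts of the theorems of \cite{DK} discussed above are 3.4(i)--3.6(i), 4.5(ii) and 4.11(ii). They assume that $x^2r(x)$ decreases. This makes $r$ integrable at the upper end of the support, contrary to $F(\infty)=1$. So no baseline distribution satisfies their hypotheses.
\end{remark}

\section{Applications}

Theorem \ref{main} bounds the largest claim of a heterogeneous portfolio by that of a homogeneous one. The next corollary is an analogue, for $n$ risks, of the two-risk bound in Remark 3.1 of \cite{DK}.

\begin{corollary}\label{bound}
Let $F^\alpha$ be concave on $[0,\infty)$, let $\bm\lambda=\lambda\bm1_n$, and let $\bm p$ and $\bm\theta$ be similarly ordered. If $\tilde p$ is the geometric mean of the $p_i$ and $\tilde\theta$ is the harmonic mean of the $\theta_i$, then
\[
P(U_{n:n}>t)\ge1-\Big[1-\tilde p\,S\Big(\frac{t-\lambda}{\tilde\theta}\Big)\Big]^n,\qquad t\ge0.
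\]
\end{corollary}
\begin{proof}
Use Theorem \ref{main}(ii) and Remark \ref{scope}, with $\psi(p)=-\ln p$ and all $d_{ij}=1/n$.
\end{proof}

\begin{example}
The baseline $F(x)=(1-e^{-x})^{1/2}$, a generalized linear failure rate distribution used by \cite{DK}, is concave on $[0,\infty)$. So is the half-normal distribution function, although its hazard rate increases and (C1) fails. Corollary \ref{bound} applies to both baselines for every $\alpha\in(0,1]$.
\end{example}

\section{Concluding remarks}

The chain majorization comparison of largest claims rests on two facts: $S$ and $\psi^{-1}$ are convex, and the more probable claims are also the stochastically larger ones. Inequality \eqref{chain} turns these facts directly into the comparison, for any number of risks and any doubly stochastic matrix. The two counterexamples mark the places where convexity is lost in the location statement of \cite{DK}. The inverse of an increasing convex function is concave, and $S$ ceases to be convex once negative arguments are allowed.

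\end{document}
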